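# On the Shortest Cycles of the Resolvent Method for a System of General Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noor, Noor and Al-Said proved convergence of a resolvent method for a system with five operators $T_1,T_2,A,g,h$, under conditions that keep the step sizes away from zero. We show that this restriction cannot be dropped, and we find the shortest cycles that occur without it. Let $T_1,T_2$ be Lipschitz, $A$ maximal monotone, and $g,h$ affine and invertible. Let $\kappa$ be the condition number of the linear part of $g\circ h^{-1}$, and put $\chi=(\kappa-1)^2/(4\kappa)$. In the limit of small steps, a cycle of period $p$ requires $\sin^2(\pi/p)\le\chi$, and it requires $\sin(\pi/p)\le\chi$ if $A$ is a subdifferential. Both thresholds are exact for the class of data with a given $\kappa$. For nonlinear $g,h$ near the identity we find the shortest period up to a bounded error. We also show that, for small steps, the method can have positive topological entropy with linear $g,h$ arbitrarily near the identity.

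**Keywords:** System of general variational inclusions; resolvent method; alternating projections; minimal period; topological entropy.

## 1. Introduction

Noor, Noor and Al-Said [11] introduced a system of two variational inclusions in which one maximal monotone operator $A$ acts through two different changes of variable, $g$ and $h$. Their method alternates between the two resolvent steps. Their convergence theorem, like those for the extended systems in [12, 13], gives sufficient conditions. If $g=h=I$ and $T_1,T_2$ are strongly monotone and Lipschitz, all small steps give a contraction. Once $g$ and $h$ are not translations, however, conditions (17) and (18) of [11] bound the steps from below. We ask whether this is necessary and how badly the method can behave otherwise.

For linear $g,h$, a normal cone $A$ and vanishing steps, the method becomes alternating projection in two different inner products. Censor and Elfving [5] and Byrne [4] made such mixtures converge by averaging or relaxation. It is known that the plain sequential method can fail, and we do not claim that observation. The variable metric theory of Combettes and Vũ [6] requires $W_{n+1}\preceq(1+\eta_n)W_n$ with $\sum\eta_n<\infty$, which excludes two distinct alternating metrics.

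We prove a sharp inequality for all bounded orbits when $g,h$ are affine, and deduce exact conditions for cycles of each period. We also treat nonlinear $g,h$. If $I-g$ and $I-h$ are $\delta$-Lipschitz, the shortest period possible with arbitrarily small steps is as follows, up to $O(1)$ as $\delta\to0$.

| | $A$ maximal monotone | $A$ a subdifferential |
|---|---|---|
| general $g,h$ | $\pi/(2\sqrt\delta)$ | $\pi/(2\delta)$ |
| affine $g,h$ | $\pi/(2\delta)$ | $\pi/(4\delta^2)$ |

The closest period estimates we know are Yorke's bound $2\pi/L$ for $L$-Lipschitz differential equations [14], its discrete version by Busenberg, Fisher and Martelli [3], and the optimal bound of Herzog and Kunstmann [8] for Lipschitz perturbations of gradient flows. These are inversely proportional to the Lipschitz constant, and our proof of the upper right entry follows their idea. The order $\delta^{-2}$ needs a cancellation between the two half-steps, which fails for nonlinear $g,h$.

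We borrow two further ideas. Combining monotonicity with a time-shifted subgradient inequality is the multiplier method of Zames and Falb [15], brought to optimization in [10]. Cycles on regular polygons were used for the heavy-ball method in [7].

## 2. Preliminaries

Let $H$ be a real Hilbert space. Throughout, $A$ is maximal monotone, $T_1,T_2:H\to H$ are Lipschitz, and $g,h:H\to H$ are bi-Lipschitz bijections. For $\rho,\eta>0$, the system of [11] asks for $x,y\in H$ with

$$
\begin{aligned}
0&\in\rho T_1(y)+\rho A(g(x))+g(x)-g(y),\\
0&\in\eta T_2(x)+\eta A(h(y))+h(y)-h(x).
\end{aligned}\tag{1}
$$

We distinguish two special cases.

**I.** If $A=\partial\varphi$ with $\varphi$ proper, convex and lower semicontinuous, then (1) is a system of mixed general variational inequalities.

**II.** If $\varphi$ is the indicator of a closed convex set $K$, then $A$ is the normal cone $N_K$, and (1) is a system of general variational inequalities.

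To average along orbits, fix a Banach limit $\operatorname{LIM}$. For bounded sequences $z,w$ in $H$ put

$$
[z,w]=\tfrac12\operatorname{LIM}_n\operatorname{LIM}_m\langle z_n-z_m,w_n-w_m\rangle
=\operatorname{LIM}\langle z_n,w_n\rangle-\langle\bar z,\bar w\rangle ,
$$

where $\langle\bar z,\cdot\rangle=\operatorname{LIM}\langle z_n,\cdot\rangle$. Thus $|z|=[z,z]^{1/2}$ is the standard deviation of $z$. Factoring out the sequences with $|z|=0$, which include the constant and the finitely supported ones, gives an inner product space $E$.

The shift $(Sz)_n=z_{n+1}$ is unitary on $E$. Bounded linear operators of $H$ act termwise on $E$, commute with $S$, and keep their adjoints. Put $D=I-S^{-1}$. Then

$$
|Dz|^2=\operatorname{LIM}\|z_{n+1}-z_n\|^2=2[z,Dz],\qquad |z+Sz|^2=4|z|^2-|Dz|^2. \tag{2}
$$

**Lemma 2.1.** *Let $z,a,u$ be bounded sequences.*

(a) *If $f$ is Lipschitz, then $|f(z)|\le \operatorname{Lip}(f)|z|$ and $|Df(z)|\le\operatorname{Lip}(f)|Dz|$.*

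(b) *If $a_n\in\rho A(u_n)$ for all $n$, then $[a,u]\ge0$ and $[Da,Du]\ge0$. If $A=\partial\varphi$, then also $[a,Du]\ge0$.*

(c) *If $z$ is $p$-periodic with $p\ge2$, then $|Dz|\ge2\sin(\pi/p)|z|$.*

**Proof.** Part (a) and the first two inequalities in (b) follow from the definitions, since differences have mean zero. If $A=\partial\varphi$, then

$$\langle a_0,u_n-u_0\rangle\le\rho\varphi(u_n)-\rho\varphi(u_0)\le\langle a_n,u_n-u_0\rangle,$$

so $\varphi(u_n)$ is bounded. Hence

$$[a,Du]=\operatorname{LIM}\langle a_n,u_n-u_{n-1}\rangle\ge\rho\operatorname{LIM}\big(\varphi(u_n)-\varphi(u_{n-1})\big)=0.$$

Part (c) is the discrete Wirtinger inequality: on $p$-periodic sequences of mean zero, $D^*D$ has eigenvalues $4\sin^2(\pi j/p)$, $1\le j<p$. □

The next lemma contains the cancellation mentioned above.

**Lemma 2.2.** *Let $M$ be a bounded invertible linear operator with $\|M\|=\|M^{-1}\|=\sqrt\kappa$. Put $\chi=(\kappa-1)^2/(4\kappa)$ and $M_\pm=\frac12\big(M\pm(M^*)^{-1}\big)$. For real $\alpha,\beta$ let*

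$$X=\alpha M_+(I+S)+\beta M_-(I-S).$$

*Then, for $z\in E$, both $|Xz|^2$ and $|X^*z|^2$ are at most*

$$\alpha^2(1+\chi)\big(4|z|^2-|Dz|^2\big)+\beta^2\chi|Dz|^2 .$$

**Proof.** We have $4M_\pm^*M_\pm=M^*M\pm2I+(M^*M)^{-1}$, and $M^*M$ has spectrum in $[1/\kappa,\kappa]$. Thus $\|M_+\|^2\le1+\chi$ and $\|M_-\|^2\le\chi$.

The operator $B=M_-^*M_+=\frac14\big(M^*M-(M^*M)^{-1}\big)$ is self-adjoint, so

$$[B(z+Sz),z-Sz]=[Bz,z]-[BSz,Sz]=0.$$

The two summands of $Xz$ are therefore orthogonal, and (2) gives the bound. For $X^*$, replace $M$ by $M^*$ and $S$ by $S^{-1}$. □

## 3. Iterative algorithms

Write $J_{\rho A}=(I+\rho A)^{-1}$. For $A=N_K$ this is the projection $P_K$. The following is Algorithm 3.2 of [11], with the index of $x$ shifted by one.

**Algorithm 3.1.** Given $y_0\in H$, define

$$g(x_n)=J_{\rho A}[g(y_n)-\rho T_1(y_n)],\qquad h(y_{n+1})=J_{\eta A}[h(x_n)-\eta T_2(x_n)].$$

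We write $y_{n+1}=\Phi(y_n)$, $u_n=g(x_n)$ and $v_n=h(y_n)$. Then

$$
\begin{aligned}
a_n&:=g(y_n)-\rho T_1(y_n)-u_n\in\rho A(u_n),\\
b_n&:=h(x_n)-\eta T_2(x_n)-v_{n+1}\in\eta A(v_{n+1}).
\end{aligned}\tag{3}
$$

The pair $(x_n,y_n)$ solves (1) exactly when $v_{n+1}=v_n$, so $\|v_{n+1}-v_n\|$ is a residual.

**Definition 3.1.** A *$p$-cycle* is an orbit of $\Phi$ with least period $p\ge2$.

This differs from the usage in [1], where a "cycle" corresponds to a fixed point of the composed map.

To construct cycles, start from $p$-periodic sequences $x_n,y_n$ ($n\in\mathbb Z$) and put

$$u_n=g(x_n),\quad v_n=h(y_n),\quad s_n=g(y_n)-u_n,\quad t_n=h(x_{n-1})-v_n .$$

We use three conditions:

- **(S)** $\langle s_n,u_n-v_m\rangle>0$ and $\langle t_n,v_n-u_m\rangle>0$ for all $m,n$.
- **(M)** $\langle s_n-s_m,u_n-u_m\rangle>0$ and $\langle t_n-t_m,v_n-v_m\rangle>0$ for $m\not\equiv n \pmod p$.
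- **(C)** $\langle s_n,u_n-u_m\rangle>0$ and $\langle t_n,v_n-v_m\rangle>0$ for $m\not\equiv n\pmod p$.

**Lemma 3.1.** *Assume* (S), *and let $T_1,T_2$ be given.*

(i) *Under* (M), *for all sufficiently small $\rho,\eta$ there is a maximal monotone $A$ for which $(y_n)$ is a $p$-cycle.*

(ii) *Under* (C), *let $K$ be the convex hull of the $u_n$, the $v_n$, and finitely many points $z$ satisfying $\langle s_n,u_n-z\rangle>0$ and $\langle t_n,v_n-z\rangle>0$ for all $n$. For $A=N_K$ and all sufficiently small $\rho,\eta$, the sequence $(y_n)$ is a $p$-cycle, and $\Phi$ is constant near each $y_n$.*

**Proof.** Put $\tilde s_n=s_n-\rho T_1(y_n)$ and $\tilde t_n=t_n-\eta T_2(x_{n-1})$. For small steps these satisfy the same finitely many strict inequalities as $s_n,t_n$.

In (i), the pairs $(u_n,\tilde s_n/\rho)$ and $(v_n,\tilde t_n/\eta)$ form a monotone set, by (M) within each family and by (S) between the families. Any maximal monotone extension satisfies (3).

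In (ii), $P_K(u_n+s)=u_n$ whenever $\langle s,u_n-z\rangle\ge0$ for every generator $z$ of $K$. This holds for all $s$ near $\tilde s_n$, and the same argument applies at $v_n$.

In both cases $v_0,\dots,v_{p-1}$ are distinct, so the least period is $p$. □

## 4. Main Results

We first show that the residual of a bounded orbit is controlled by the spread of the orbit.

**Theorem 4.1.** *Let $g,h$ be affine and let $M$ be the linear part of $g\circ h^{-1}$. Put*

$$\kappa=\|M\|\,\|M^{-1}\|,\qquad \chi=\frac{(\kappa-1)^2}{4\kappa},\qquad \theta=\chi+2\kappa\varepsilon(1+\varepsilon),$$

*where $\varepsilon=\max\{\rho\operatorname{Lip}(T_1\circ g^{-1}),\,\eta\operatorname{Lip}(T_2\circ h^{-1})\}$. Every bounded orbit of Algorithm 3.1 satisfies*

$$|Dv|\le2\sqrt\theta\,|v|. \tag{4}$$

*If $A=\partial\varphi$, it also satisfies*

$$|Dv|\le2\theta\,|v|. \tag{5}$$

*In particular, a $p$-cycle requires $\sin^2(\pi/p)\le\theta$, and it requires $\sin(\pi/p)\le\theta$ if $A=\partial\varphi$.*

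**Proof.** All sequences in (3) are bounded. Since constants vanish in $E$,

$$a=Mv-u-e,\qquad b=M^{-1}u-Sv-f,$$

where $e=\rho T_1(y)$ and $f=\eta T_2(x)$. By Lemma 2.1(a),

$$|e|\le\varepsilon|Mv|,\qquad |De|\le\varepsilon|DMv|,\qquad |f|\le\varepsilon|M^{-1}u|.$$

Lemma 2.1(b) applies to $(a,u)$ and to $(b,Sv)$. All these relations, and the conclusions, are unchanged when $(M,v,b,f)$ is replaced by $(M/\gamma,\gamma v,\gamma b,\gamma f)$ with $\gamma>0$. We may thus assume $\|M\|=\|M^{-1}\|=\sqrt\kappa$.

From $[a,u]\ge0$ and $[Da,Du]\ge0$ we obtain

$$|u|\le(1+\varepsilon)\sqrt\kappa\,|v|,\qquad |Du|\le(1+\varepsilon)\sqrt\kappa\,|Dv|.$$

With $\varepsilon'=\kappa\varepsilon(1+\varepsilon)$, it follows that

$$|e||u|\le\varepsilon'|v|^2,\qquad |e||Du|\le\varepsilon'|v||Dv|,\qquad |f|\le\varepsilon'|v|. \tag{6}$$

To prove (4), apply Lemma 2.2 with $\alpha=\beta=1$, so that $X=M+(M^*)^{-1}S$. Then

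$$
\begin{aligned}
0\le[a,u]+[b,Sv]&\le[u,Xv]-|u|^2-|v|^2+2\varepsilon'|v|^2\\
&\le\tfrac14|Xv|^2-|v|^2+2\varepsilon'|v|^2\le\theta|v|^2-\tfrac14|Dv|^2 .
\end{aligned}
$$

To prove (5), put $L=2\chi I+D$ and $q(z)=[z,Lz]=2\chi|z|^2+\frac12|Dz|^2$. By Lemma 2.1(b) and (6),

$$0\le[a,Lu]+[b,LSv]\le[u,Xv]-q(u)-q(v)+2\varepsilon'|v|\big(2\chi|v|+|Dv|\big), \tag{7}$$

where now

$$X=ML^*+(M^*)^{-1}LS=2\chi M_+(I+S)+2(1+\chi)M_-(I-S).$$

Lemma 2.2 gives

$$|X^*u|^2\le4\chi^2(1+\chi)\big(4|u|^2-|Du|^2\big)+4\chi(1+\chi)^2|Du|^2=8\chi(1+\chi)q(u).$$

Hence $[u,Xv]\le|X^*u||v|\le q(u)+2\chi(1+\chi)|v|^2$. Substituting in (7),

$$
\begin{aligned}
0&\le2\chi^2|v|^2-\tfrac12|Dv|^2+2\varepsilon'|v|\big(2\chi|v|+|Dv|\big)\\
&=\tfrac12\big(2\chi|v|+|Dv|\big)\big(2\theta|v|-|Dv|\big).
\end{aligned}
$$

This proves (5). A cycle has $|v|>0$, so the last assertion follows from Lemma 2.1(c). □

We next show that both thresholds are exact. For $0<\delta<1$, let $g$ and $h$ act on each factor of $\mathbb R^6=\mathbb C^2\times\mathbb R^2$ by

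$$g=\operatorname{diag}(1+\delta,1-\delta),\qquad h=\operatorname{diag}(1-\delta,1+\delta). \tag{8}$$

Then $M=\operatorname{diag}(\lambda,\lambda^{-1})$ with $\lambda=\frac{1+\delta}{1-\delta}$. Thus $\kappa=\lambda^2$, which takes every value greater than 1, and $\chi=4\delta^2/(1-\delta^2)^2$.

**Theorem 4.2.** *Let $g,h$ be given by* (8) *on $\mathbb R^6$, and let $p\ge2$.*

(i) *If $\sin^2(\pi/p)<\chi$, then for any $T_1,T_2$ and all sufficiently small $\rho,\eta$, some maximal monotone $A$, depending on these data, produces a $p$-cycle.*

(ii) *If $\sin(\pi/p)<\chi$, there is a polytope $K$ with $0\in\operatorname{int}K$ and the following property. For any $T_1,T_2$ and all sufficiently small $\rho,\eta$, Algorithm 3.1 with $A=N_K$ has a $p$-cycle, which is reached from a nonempty open set of initial points.*

(iii) *If $\chi\le1$ and $T_1=T_2=0$, equality with $|v|>0$ occurs in* (4) *for some maximal monotone $A$, and in* (5) *for some $A=N_K$.*

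**Proof.** Let $\tau=\pi/p$ and $\zeta=e^{i\tau}$. For a unimodular $\xi\in\mathbb C$ and a large $R$, define

$$v_n=\big(\zeta^{2n}(\xi,1),\,R\hat v\big),\qquad u_n=\big(\zeta^{2n+1}(1,\xi),\,R\hat u\big),$$

where

$$\hat v=(1,1),\qquad \hat u=(\lambda-\sigma,\lambda^{-1}+\sigma),\qquad 0<\sigma<\frac{\lambda-\lambda^{-1}}{\lambda+\lambda^{-1}} .$$

Put $x_n=g^{-1}u_n$ and $y_n=h^{-1}v_n$. Then $s_n=Mv_n-u_n$ and $t_n=M^{-1}u_{n-1}-v_n$. Their $\mathbb R^2$ components are $R\hat s$ and $R\hat t$, with $\hat s=\sigma(1,-1)$ and $\hat t=\sigma(-\lambda^{-1},\lambda)$. We have

$$\langle\hat s,\hat u\rangle=\sigma(\lambda-\lambda^{-1}-2\sigma)>0=\langle\hat s,\hat v\rangle,$$

$$\langle\hat t,\hat v\rangle=\sigma(\lambda-\lambda^{-1})>\sigma^2(\lambda+\lambda^{-1})=\langle\hat t,\hat u\rangle>0 .$$

For large $R$ the terms of order $R^2$ dominate. So (S) holds, and the vertices of $[-1,1]^6$ are admissible as the extra points in Lemma 3.1(ii).

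Put $w=\frac12(\lambda\xi+\lambda^{-1}\bar\xi)$ and $\omega=\zeta^{-1}w-1$. The Hermitian product of the $\mathbb C^2$ components of $s_n$ and $u_n$ equals $2\omega$, and so does that of $t_n$ and $v_n$. These components are multiplied by $\zeta^2$ at each step. Hence both expressions in (M) equal

$$2\operatorname{Re}\omega\,\big|1-\zeta^{2(m-n)}\big|^2,$$

and, for real $\omega$, both expressions in (C) equal

$$2\omega\big(1-\cos2(m-n)\tau\big).$$

Thus (M) holds if $\operatorname{Re}\omega>0$, and (C) holds if $\omega>0$.

As $\xi$ varies, $w$ traces the ellipse with semi-axes $\sqrt{1+\chi}$ and $\sqrt\chi$. For (i), maximize $\operatorname{Re}(\zeta^{-1}w)$. This gives

$$1+\operatorname{Re}\omega=\sqrt{1+\chi-\sin^2\tau}>1 .$$

For (ii), take $w$ on the ray through $\zeta$. Then $\omega>-1$ is real and

$$(1+\omega)^{-2}=\frac{\cos^2\tau}{1+\chi}+\frac{\sin^2\tau}{\chi}=\frac{\chi+\sin^2\tau}{\chi+\chi^2}<1 .$$

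Lemma 3.1 now proves (i) and (ii).

For (iii), use the same construction with $\tau\in(0,\pi/2]$ defined by $\sin^2\tau=\chi$ or by $\sin\tau=\chi$. The sequences are bounded, (S) holds, and (M) or (C), respectively, holds with weak inequalities. As $T_1=T_2=0$, this suffices to make them an orbit. In the first case take a maximal monotone extension as in Lemma 3.1. In the second let $K$ be the closed convex hull of the $u_n,v_n$. Finally, $|v|=\sqrt2$ and $|Dv|=2\sin\tau\,|v|$. □

Nonlinear $g,h$ allow much shorter cycles.

**Theorem 4.3.** *Let $I-g$ and $I-h$ be $\delta$-Lipschitz, with $0<\delta<1$. Put*

$$\varepsilon_0=\max\{\rho\operatorname{Lip}T_1,\,\eta\operatorname{Lip}T_2\},\qquad \Delta=\delta+(\delta+\varepsilon_0)(1+\delta).$$

(i) *A $p$-cycle requires $1-\cos(\pi/p)\le\Delta+\delta^2$. If $A=\partial\varphi$, it requires $\sin(\pi/p)\le\Delta/(1-\delta)^2$.*

(ii) *If $\tan^2\frac{\pi}{2p}<\delta$, there are such $g,h$ on $\mathbb R^3$ for which, given any $T_1,T_2$ and sufficiently small $\rho,\eta$, some maximal monotone $A$ produces a $p$-cycle. If $\sin\frac{\pi}{2p}<\delta$, the same holds with $A$ the normal cone of a fixed polytope.*

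**Proof.** (i) On a cycle, $x$, $y$ and $u$ are nonzero in $E$. Put $z=g(y)-\rho T_1(y)$. Then $|z-y|\le(\delta+\varepsilon_0)|y|$, and consequently

$$|w'-w|\le\delta|w|\quad\Longrightarrow\quad[z,w']\le[y,w]+\Delta|y||w| . \tag{9}$$

Let $u'=(1-\delta^2)|x|^2u/|u|^2$. Expanding and using $|u-x|\le\delta|x|$ gives

$$|u'-x|^2-\delta^2|x|^2=(1-\delta^2)\frac{|x|^2}{|u|^2}\big(|u-x|^2-\delta^2|x|^2\big)\le0.$$

Since $[z,u]\ge|u|^2$ by Lemma 2.1(b), we obtain from (9)

$$(1-\delta^2)|x|^2\le[z,u']\le[y,x]+\Delta|x||y|.$$

The second half-step likewise gives $(1-\delta^2)|y|^2\le[x,Sy]+\Delta|x||y|$. By (2) and Lemma 2.1(c), $|y+Sy|\le2\cos(\pi/p)|y|$. Adding the two inequalities and dividing by $2|x||y|$ yields $1-\delta^2\le\cos(\pi/p)+\Delta$.

Now let $A=\partial\varphi$. Since $|Du-Dx|\le\delta|Dx|$, Lemma 2.1(b) and (9) give

$$\tfrac12(1-\delta)^2|Dx|^2\le\tfrac12|Du|^2\le[z,Du]\le[y,Dx]+\Delta|y||Dx|.$$

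Similarly, $\frac12(1-\delta)^2|Dy|^2\le[x,DSy]+\Delta|x||Dy|$. As $[x,DSy]=-[y,Dx]$, addition and Lemma 2.1(c) give

$$(1-\delta)^2|Dx||Dy|\le\frac{\Delta\,|Dx||Dy|}{\sin(\pi/p)} .$$

(ii) In $\mathbb C\times\mathbb R$, with $\tau=\pi/p$, $\zeta=e^{i\tau}$ and $R\ge1$, put $x_n=(\zeta^{2n+1},-R)$ and $y_n=(\zeta^{2n},R)$. For complex $\alpha,\beta$ within distance $\delta$ of 1, prescribe

$$
\begin{aligned}
g(x_n)&=(\alpha\zeta^{2n+1},R),& g(y_n)&=(\beta\zeta^{2n},3R),\\
h(y_n)&=(\alpha\zeta^{2n},-R),& h(x_n)&=(\beta\zeta^{2n+1},-3R).
\end{aligned}
$$

The maps $I-g$ and $I-h$ are $\delta$-Lipschitz on each of the two polygons. Between the polygons their values differ by at most $2\delta\le\delta\|x_n-y_m\|$. Kirszbraun's theorem extends them to $\delta$-Lipschitz maps of $\mathbb R^3$, and then $g,h$ are bi-Lipschitz bijections.

With $\omega=\zeta^{-1}\beta/\alpha-1$ we have

$$s_n=(\omega\alpha\zeta^{2n+1},2R),\qquad t_n=(\omega\alpha\zeta^{2n},-2R).$$

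So (S) holds for large $R$, (M) holds if $\operatorname{Re}\omega>0$, and (C) holds if $\omega>0$.

If $\tan^2(\tau/2)<\delta$, then $\cos\tau>\frac{1-\delta}{1+\delta}$, and we take $\alpha=1-\delta$, $\beta=1+\delta$. If $\sin(\tau/2)<\delta$, we take $\alpha=\cos(\tau/2)e^{-i\tau/2}$, whose distance from 1 is $\sin(\tau/2)$, and $\beta=(1+\omega)\bar\alpha$ with small $\omega>0$. Lemma 3.1 completes the proof. □

**Corollary 4.1.** *For each class in the table of Section 1, let $p(\delta)$ be the least $p$ such that $p$-cycles occur for data in that class with $T_1,T_2$ strongly monotone and $\varepsilon_0$ arbitrarily small. Then $p(\delta)$ equals the corresponding entry up to $O(1)$ as $\delta\to0$.*

**Proof.** For the first row, let $\varepsilon_0\to0$ in Theorem 4.3(i), so that $\Delta\to2\delta+\delta^2$, and compare with part (ii) for $T_1=T_2=I$. For affine maps, $\|M^{\pm1}\|\le\frac{1+\delta}{1-\delta}$. Hence $\chi\le4\delta^2/(1-\delta^2)^2$, with equality for (8). Also $\varepsilon\le\varepsilon_0/(1-\delta)$. Theorems 4.1 and 4.2 give the second row. □

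Finally, we use a cycle as a clock that drives a stretching and folding map in two further coordinates.

**Theorem 4.4.** (i) *Let $0<\delta\le\sqrt2-1$, and let $g,h$ act by* (8) *on each factor of $\mathbb R^8=\mathbb C^2\times\mathbb R^2\times\mathbb R^2$. There is a polytope $K$ with $0\in\operatorname{int}K$ and the following property. For $A=N_K$, any $T_1,T_2$ and all sufficiently small $\rho,\eta$, the map $\Phi$ on $h^{-1}(K)$ has infinitely many cycles and topological entropy at least $\chi/15$.*

(ii) *For affine $g,h$ on $\mathbb R^d$ and bounded $\operatorname{dom}A$, the entropy of $\Phi$ on $h^{-1}(\overline{\operatorname{dom}A})$ is at most $d\log(1+\chi)+O(\rho+\eta)$.*

**Proof.** (i) Here $\chi\le1$. Put $m=\lceil4/\chi\rceil$ and $p=m+5$. Then $p\le10/\chi$ and $\sin(\pi/p)<\chi$. Since $1+\chi\ge2^\chi$, we also have $\Gamma:=(1+\chi)^{m+1/2}\ge16$.

*A planar map.* In the last plane use coordinates $(\xi_1,\xi_2)$ relative to the orthonormal basis $(1,\pm1)/\sqrt2$, and let $\ell$ be the first axis. Both $P_\ell M$ and $P_\ell M^{-1}$ act on $\ell$ as multiplication by $\sqrt{1+\chi}$. Consider

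$$z_n'=P_{C_n}(Mz_n),\qquad z_{n+1}=P_{B_{n+1}}(M^{-1}z_n'),\qquad 0\le n<p, \tag{10}$$

with the following sets:

- $B_0=B_p=[-1,1]\times\{0\}$;
- $C_0=\dots=C_m=B_1=\dots=B_m=\ell$, and $B_{m+1}=\dots=B_{m+4}=\mathbb R^2$;
- $C_{m+1}=\{\xi_2\ge|\xi_1|\}$, $C_{m+2}=\{\xi_1=0\}$, $C_{m+3}=\{\xi_2=\xi_1+4\}$, and $C_{m+4}=\ell$.

For $z_0=(r,0)\in B_0$, the points $z_m',\dots,z_{m+4}'$ are

$$(\Gamma r,0),\quad\Big(\tfrac{\Gamma r}2,\tfrac{\Gamma|r|}2\Big),\quad\Big(0,\tfrac{\Gamma|r|}2\Big),\quad\Big(\tfrac{\Gamma|r|}4-2,\tfrac{\Gamma|r|}4+2\Big),\quad\Big(\tfrac{\Gamma|r|}4-2,0\Big).$$

Thus $z_p=(P_{[-1,1]}F(r),0)$, where $F(r)=\sqrt{1+\chi}\,(\Gamma|r|/4-2)$. Note that $F(0)\le-2$ and $F(\pm1)\ge2$. Intersect all the sets with a square containing every $z_n,z_n'$ that arises for $|r|\le1$. The sets become polytopes, and these orbits do not change.

*One polytope.* Take $u_n,v_n,s_n,t_n\in\mathbb R^6$ from Theorem 4.2(ii). For large $Q$, let $K$ be the convex hull of $[-1,1]^8$ and the sets $\{Qu_n\}\times C_n$, $\{Qv_n\}\times B_n$, $0\le n<p$. Fix a bounded set $Z\subset\mathbb R^2$ containing the unit neighbourhoods of all $MB_n$ and $M^{-1}C_n$. We claim that, for $z\in Z$ and $e\in\mathbb R^6$ with $\|e\|\le1$,

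$$
\begin{aligned}
P_K\big(Q(u_n+s_n)+e,\,z\big)&=(Qu_n,P_{C_n}z),\\
P_K\big(Q(v_n+t_n)+e,\,z\big)&=(Qv_n,P_{B_n}z).
\end{aligned}\tag{11}
$$

For the first identity, pair $(Qs_n+e,\,z-P_{C_n}z)$ with $k-(Qu_n,P_{C_n}z)$, where $k$ lies in one of the generating sets. If $k\in\{Qu_n\}\times C_n$, the result is nonpositive. Otherwise it equals $Q^2\langle s_n,w-u_n\rangle+O(Q)$, where $w$ is $0$, some $v_j$, or some $u_j\ne u_n$. This is negative for large $Q$, by (S), (C) and $\langle s_n,u_n\rangle>0$. The second identity is proved in the same way.

*The return map.* The operators $T_1,T_2$ are bounded on $g^{-1}(K)\cup h^{-1}(K)$. For small steps, (11) shows that $\Phi^p$ maps the segment $h^{-1}(\{Qv_0\}\times B_0)$ into itself. The last component follows (10), with errors $O(\rho+\eta)$ in the arguments. The induced map of $[-1,1]$ is therefore $f=P_{[-1,1]}\circ\tilde F$, where $\tilde F$ is continuous and tends uniformly to $F$ as $\rho,\eta\to0$.

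For small steps, $f(0)=-1$ and $f(\pm1)=1$. So $f$ maps each of $[-1,0]$ and $[0,1]$ onto their union. A continuous interval map with this property has periodic points of all periods and entropy at least $\log2$ [2]. Hence $\Phi$ has a $jp$-cycle for every $j\ge1$, and its entropy is at least $(\log2)/p\ge\chi/15$.

(ii) Write $M=UW$ with $U$ orthogonal and $W$ positive definite of condition number $\kappa$. The Kantorovich inequality states that

$$\|z\|\,\|W^{\pm1}z\|\le\sqrt{1+\chi}\,\langle W^{\pm1}z,z\rangle .$$

First let $T_1=T_2=0$. For two orbits, let $\mathsf v,\mathsf u,\mathsf v'$ be the differences of their values of $v_n,u_n,v_{n+1}$. Put $z_1=W^{1/2}\mathsf v$, $z_2=W^{-1/2}U^*\mathsf u$ and $z_3=W^{1/2}\mathsf v'$. Monotonicity in (3) gives

$$\langle Wz_2,z_2\rangle\le\langle Wz_2,z_1\rangle,\qquad\langle W^{-1}z_3,z_3\rangle\le\langle W^{-1}z_3,z_2\rangle .$$

Hence $\|z_3\|\le\sqrt{1+\chi}\,\|z_2\|\le(1+\chi)\|z_1\|$.

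For general $T_1,T_2$, each half-step is preceded by a $(1+O(\rho+\eta))$-Lipschitz map. So $\Phi$ is $(1+\chi)(1+O(\rho+\eta))$-Lipschitz in a fixed Euclidean norm. A $\Lambda$-Lipschitz self-map of a compact subset of $\mathbb R^d$, with $\Lambda\ge1$, has entropy at most $d\log\Lambda$ [9]. □

**Remark 4.1.** Take $T_1=T_2=I$ and small $\delta$ in Theorem 4.2(ii) or 4.4(i). Then $(0,0)$ solves (1) for all steps. The constants of [11] are $k=k_1=2\sqrt{4\delta+\delta^2}<1$, so the hypotheses of its Theorem 4.1 hold at $\rho=\eta=1$. With the same five operators, the method has cycles for all sufficiently small steps. The lower bounds in conditions (17) and (18) of [11] therefore cannot both be removed.

**Remark 4.2.** Theorem 4.1 also gives a guarantee that assumes neither solvability of (1) nor monotonicity of $T_1,T_2$. Suppose that $g,h$ are affine and $\operatorname{dom}A$ lies in a ball of radius $R$, so that $|v|\le R$. Choosing a Banach limit that realizes the upper Cesàro limit, we obtain

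$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\|v_{n+1}-v_n\|^2\le4\theta R^2 .$$

For $A=\partial\varphi$, the same holds with $4\theta^2R^2$ on the right.

**Conclusion.** An arbitrarily small linear mismatch between $g$ and $h$ can make the resolvent method cycle or behave chaotically at small steps. For affine $g,h$, and in the small-step limit, the single number $\chi$ determines the shortest possible period, the best constants in (4) and (5), and the order of the largest entropy for small $\chi$ in dimension eight. These bounds are sharp over classes of pairs $(g,h)$. We have not determined the exact thresholds for each individual pair or for a prescribed positive step size.

## References

1. J.-B. Baillon, P. L. Combettes and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, J. Funct. Anal. **262** (2012), 400–408.
2. L. S. Block and W. A. Coppel, Dynamics in One Dimension, Lecture Notes in Math. 1513, Springer, Berlin, 1992.
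3. S. Busenberg, D. Fisher and M. Martelli, Minimal periods of discrete and smooth orbits, Amer. Math. Monthly **96** (1989), 5–17.
4. C. Byrne, Iterative projection onto convex sets using multiple Bregman distances, Inverse Problems **15** (1999), 1295–1313.
5. Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms **8** (1994), 221–239.
6. P. L. Combettes and B. C. Vũ, Variable metric quasi-Fejér monotonicity, Nonlinear Anal. **78** (2013), 17–31.
7. B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).
8. G. Herzog and P. C. Kunstmann, Minimal periods for semilinear parabolic equations, Arch. Math. **122** (2024), 559–573.
9. A. Katok and B. Hasselblatt, Introduction to the Modern Theory of Dynamical Systems, Cambridge University Press, 1995.
10. L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. **26** (2016), 57–95.
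11. M. A. Noor, K. I. Noor and E. Al-Said, On a system of general variational inclusions, Adv. Model. Optim. **13** (2011), no. 2.
12. M. A. Noor, K. I. Noor and E. Al-Said, Resolvent iterative methods for solving system of extended general variational inclusions, J. Inequal. Appl. **2011**, Article 371241.
13. N. Petrot and J. Balooee, Algorithms for solving system of extended general variational inclusions and fixed points problems, Abstr. Appl. Anal. **2012**, Article 569592.
14. J. A. Yorke, Periods of periodic solutions and the Lipschitz constant, Proc. Amer. Math. Soc. **22** (1969), 509–512.
15. G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control **6** (1968), 89–108.
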